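# A Scalar Proof of Sharp Convergence for Streaming $r$-PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the theorem of Xu and Li on sharp operator-norm convergence of Oja's algorithm for general rank, sub-Gaussian data and Haar initialization. The proof applies the tangent matrix to one deterministic vector at a time and bounds a scalar exponential moment by induction. It needs no matrix concentration inequality, no epochs and no coupling with bounded data. The step size, burn-in time, sample-size condition and success probability are those of the original theorem. The error bound improves by a factor of up to $\sqrt{\log n}$, and the exact-rank theorem of Xu and Li follows from the same estimate.

## 1 Introduction

Streaming principal component analysis (PCA) seeks the top $r$ eigenvectors of a covariance matrix $\Sigma$ when each observation can be read only once. The usual method is due to Oja [10]. It draws $U_0\sim\mathrm{Haar}(\mathbb O_{d,r})$ independently of the data and computes

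$$U_k=\mathrm{QR}\big(U_{k-1}+\eta X_kX_k^\top U_{k-1}\big),\qquad k=1,\dots,n, \tag{1}$$

where $\mathrm{QR}$ orthonormalizes the columns. Xu and Li [14, Theorem 1] recently proved an operator-norm error bound for (1) that shrinks with the tail spectrum and is sharp up to logarithms. Their inference results are all built on this theorem. The purpose of this paper is to prove it more simply.

**Earlier analyses of Oja's algorithm.** Near-optimal rates were obtained for $r=1$ in [7, 8] and for general rank in [1, 6, 9]. As explained in [14], these results do not adapt to a vanishing tail spectrum.

The proof in [14] is the closest work to ours and the only proof of the theorem that we know. It unrolls the recursion for the tangent matrix and applies the matrix Freedman inequality. This gives a quadratic map for the error over one epoch. The fixed points of that map are then located, the epochs are chained, and their total length is estimated. A further argument couples the data with recentred bounded observations and controls the resulting change of covariance.

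Recent simplifications concern other guarantees. Pham, Rinaldo and Sarkar [11] avoid matrix concentration by passing to an exterior power. They obtain a Frobenius bound whose noise term is polynomial in the inverse failure probability. Düngler and Sanyal [3] adapt [6] to the Frobenius norm. Gu, Kumar, Tian and Yang [4] give a short gap-free analysis for $r=1$ in terms of the variance of the whole update.

**Sources of the techniques.** Several of our ingredients are known.

- The rank-one tangent recursion is used in [1, 9, 14].
- Moment recursions on nested good events, and deterministic test matrices, appear in [6].
- Stopping at time-varying thresholds is developed in [2].
- Induction on a moment generating function is used for stochastic gradient descent by Harvey, Liaw, Plan and Randhawa [5, Theorem 4.1].
- Nets and Orlicz norms are standard [13]. Our initialization bound uses the Gaussian test vector of Sankar, Spielman and Teng [12].

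Everything we use is proved below.

### 1.1 Contributions

**A shorter proof.** The new step is a one-step inequality for $\mathbb E\exp\|T_kh\|^2$, where $T_k$ is the tangent matrix and $h\in\mathbb R^r$ is deterministic (Lemma 5). One induction with this inequality covers the whole trajectory. Table 1 shows what it replaces.

| Task | Xu and Li [14] | This paper |
|---|---|---|
| Concentration | Matrix Freedman, two quadratic variations | A scalar exponential moment and a net in $\mathbb R^r$ |
| Unbounded data | Coupling, then a perturbed drift operator | Two scalar cutoffs inside one step |
| Reaching the noise floor | Fixed-point analysis and chained epochs | One explicit envelope |
| Exact rank | A separate block argument | A special case |

*Table 1: The two proofs compared.*

**A smaller bound.** In our estimate, $r$ and $\log n$ are added rather than multiplied. When the rank or the effective rank of the tail is at least $\log n$, this closes the $\sqrt{\log n}$ gap between the upper and lower bounds of [14].

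### 1.2 Notation

We use $\|\cdot\|$ for the Euclidean and operator norms, and $\wedge,\vee$ for minimum and maximum. The set $\mathbb O_{d,r}$ consists of the $d\times r$ matrices $U$ with $U^\top U=I_r$, and $\Theta(U,U_*)$ is the diagonal matrix of principal angles. We write $\mathbb E[V;\mathcal A]$ for the integral of $V$ over an event $\mathcal A$. For $j\in\{1,2\}$, the Orlicz norm is $\|V\|_{\psi_j}=\inf\{s>0:\mathbb E\exp(|V/s|^j)\le2\}$. Throughout, $1\le r<d$ and $n\ge3$.

## 2 Problem formulation and preliminaries

We work in the model of [14].

**Assumption 1.** The observations are independent and distributed as $X=\Sigma^{1/2}\widetilde X$. The vector $\widetilde X\in\mathbb R^d$ has mean zero and identity covariance, and $\|\langle u,\widetilde X\rangle\|_{\psi_2}\le C_\psi$ for every unit vector $u$.

Since $e^x\ge1+x$, this forces $C_\psi\ge1$. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Sigma$, and suppose $\Delta_{\min}:=\lambda_r-\lambda_{r+1}>0$. Put $\lambda_{i\sim j}=\lambda_i+\dots+\lambda_j$. In the eigendecomposition $\Sigma=U_*\Lambda_*U_*^\top+U_\perp\Lambda_\perp U_\perp^\top$, the diagonal matrix $\Lambda_*$ holds the top $r$ eigenvalues.

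**Scale-invariant quantities.** As in [14], let

$$\tilde\eta=\eta\Delta_{\min},\qquad \kappa_*=\frac{\lambda_1}{\Delta_{\min}},\qquad \nu_\infty^2=\frac{\lambda_{r+1}}{\lambda_1},\qquad \nu_2^2=\frac{\lambda_{r+1\sim d}}{\lambda_{1\sim r}},\qquad \bar\nu=\nu_\infty\vee\nu_2 .$$

Their noise floor is $\tau_*=\kappa_*\bar\nu\sqrt{\tilde\eta\, r\log n}$. We also use

$$C_0=200C_\psi^2,\qquad \ell=2\log n,\qquad p=r+\ell,\qquad \rho^2=\nu_\infty^2+\frac{\lambda_{r+1\sim d}}{p\lambda_1},\qquad \tau_\circ=\kappa_*\rho\sqrt{\tilde\eta p}.$$

Since $\lambda_{1\sim r}\le r\lambda_1$, we have $p\rho^2\le p\nu_\infty^2+r\nu_2^2\le4r\bar\nu^2\log n$. Hence

$$\tau_\circ\le2\tau_*. \tag{2}$$

Replacing $(X,\eta)$ by $(cX,\eta/c^2)$ changes neither the iterates nor any of these quantities.

**Tangent matrices.** If $U_*^\top U$ is invertible, the tangent matrix of $U\in\mathbb O_{d,r}$ is $T=U_\perp^\top U(U_*^\top U)^{-1}$. Equivalently, $U$ and $U_*+U_\perp T$ have the same column space. It controls the error, because

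$$\|\sin\Theta(U,U_*)\|=\|U_\perp^\top U\|\le\|T\|. \tag{3}$$

The tangent matrix of $U_k$ is denoted by $T_k$.

**Signal and tail coordinates.** Put $Y=U_*^\top X$ and $Z=U_\perp^\top X$. Then $\mathbb EYY^\top=\Lambda_*$, $\mathbb EZZ^\top=\Lambda_\perp$ and $\mathbb EZY^\top=0$.

## 3 Main results

The first result is [14, Theorem 1], with the additional bound in terms of $\tau_\circ$.

**Theorem 1 (Sharp operator-norm convergence).** *Let Assumption 1 hold and let $U_0$ be Haar distributed. Suppose $\nu_\infty\ge c_\nu n^{-C_\nu}$, where $c_\nu>0$ and $C_\nu\ge0$. Take $\varepsilon\in[0,1/2)$, $\delta_p\in(0,1/e)$ and*

$$\tilde\eta=c_\eta\frac{\log n}{n},\qquad c_\eta\ge c_\eta^*:=\Big(1-\varepsilon+\frac{3C_\nu}2\Big)\Big(1+\frac{\log^{-3}n+\log2}{\varepsilon\log n+\log\log n}\Big).$$

*There is a constant $C_1$, depending only on $C_\psi,c_\nu,C_\nu$, with the following property. Whenever*

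$$n^{1-2\varepsilon}\ge C_1c_\eta\kappa_*^2r^3(1+\nu_\infty d)(\log n)^4\,\frac{\log(1/\delta_p)}{\delta_p^2}, \tag{4}$$

*we have, with probability at least $1-\delta_p$,*

$$\|\sin\Theta(U_k,U_*)\|\le2C_0\tau_\circ\le4C_0\tau_*\qquad\text{for all }\ \big\lfloor c_\eta^*n/c_\eta\big\rfloor\le k\le n .$$

Two comments on the bound are in order.

- **Form of the rate.** Written out, $\tau_\circ^2=\frac{\eta\lambda_1}{\Delta_{\min}}\big[\lambda_{r+1\sim d}+(r+2\log n)\lambda_{r+1}\big]$. The logarithm coming from concentration multiplies only the largest tail eigenvalue.
- **Sharpness.** If $r+\lambda_{r+1\sim d}/\lambda_{r+1}\ge\log n$, then $\tau_\circ\le\sqrt6\,\tau_*/\sqrt{\log n}$. This is the order of the lower bound in [14], which is proved there for bounded $\kappa_*$, independent $Y$ and $Z$, and $c_\eta\ge c_\eta^*+1/2$.

The exact-rank theorem of [14] needs no further probabilistic argument.

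**Theorem 2 (Exact-rank geometric convergence).** *Let Assumption 1 hold with $\operatorname{rank}\Sigma=r$, and let $U_0$ be Haar distributed. Take $\varepsilon\in[0,1/2)$, $\delta_p\in(0,1/e)$ and $\tilde\eta=c_\eta(\log n)/n$ with $c_\eta\ge1/2$. Put $C_2=432C_0^2$, and suppose $n^{1-2\varepsilon}\ge C_2c_\eta\kappa_*^2r^2(\log n)^4/\delta_p^2$. Then, with probability at least $1-\delta_p$,*

$$\|\sin\Theta(U_k,U_*)\|\le\frac{\sqrt d\,n^{1/2-\varepsilon}}{\sqrt{c_\eta r}\,\kappa_*(\log n)^2}\exp\Big\{-\Big(1-\frac1{n^\varepsilon\log n}\Big)k\tilde\eta\Big\}\qquad\text{for all }0\le k\le n.$$

Both theorems come from the next estimate, in which the ambient dimension does not appear.

**Proposition 3 (Envelope for the trajectory).** *Let Assumption 1 hold and let $\eta,R>0$. Suppose $U_0$ is deterministic, $\|T_0\|\vee\rho\le R$, and*

$$\theta:=C_0^2\,\tilde\eta\kappa_*^2\,p\,(1+\nu_\infty^2R^2)\le\ell^{-2}.$$

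*Then, with probability at least $1-5/n$, the tangent matrices $T_0,\dots,T_n$ exist and*

$$\|T_k\|\le3R\,e^{-(1-\theta)k\tilde\eta}+C_0\tau_\circ\qquad\text{for all }0\le k\le n. \tag{5}$$

## 4 Main proof ideas

One step of (1) adds approximately $\eta ab^\top$ to $T$, where $a=Z-TY$ and $b=Y+T^\top Z$. For a fixed $h\in\mathbb R^r$, the scalar $\|Th\|^2$ therefore changes by approximately

$$2\eta\langle a,Th\rangle\langle b,h\rangle+\eta^2\|a\|^2\langle b,h\rangle^2 .$$

The first term carries the drift and the main fluctuation. Its mean is absorbed by replacing $h$ with a shorter *deterministic* vector $Mh$, so an induction over all deterministic $h$ closes. Its fluctuation involves only a one-dimensional projection of $a$, and so depends on the tail through $\lambda_{r+1}$ alone. The trace of the tail enters through the second term.

For this reason, a deviation probability $e^{-2p}$ costs $\lambda_{r+1\sim d}+p\lambda_{r+1}$ rather than $p\lambda_{r+1\sim d}$. Taking $p=r+2\log n$ pays for a union bound over all times and over a net of the unit sphere of $\mathbb R^r$.

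Appendix A proves the one-step inequality, and Appendix B runs the induction and deduces the theorems. Appendix C collects standard facts.

## 5 Discussion

Sharp operator-norm convergence of Oja's algorithm can be proved with the scalar tools used for strongly convex stochastic gradient descent. We have treated only the convergence theorems of [14]. Their linearization, Gaussian approximation and bootstrap results need further arguments, which we do not revisit. It would be interesting to see whether test vectors also shorten those arguments, and to extend the envelope to decreasing step sizes.

## Appendix A. Analysis of one step of Oja's algorithm

Here and in Appendix B.1, we rescale so that $\lambda_1=1$. Then

$$\eta=\tilde\eta\kappa_*,\qquad \lambda_{r+1}=\nu_\infty^2\le\rho^2,\qquad \lambda_{r+1\sim d}\le p\rho^2 .$$

Fix a deterministic tangent matrix $T$, and let $T_+$ be the tangent matrix after one update with the observation $X$. Define

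$$a=Z-TY,\qquad b=Y+T^\top Z,\qquad \zeta=\langle b,Y\rangle .$$

The contraction and the noise will be described by

$$M=I_r-\eta(\Lambda_*-\lambda_{r+1}I_r),\qquad v(t)=400C_\psi^4\eta^2p\,(\rho^2+t^2)(1+\nu_\infty^2t^2).$$

**Lemma 4 (Recurrence).** *If $1+\eta\zeta\ne0$, then $T_+$ exists and equals $T+\eta ab^\top/(1+\eta\zeta)$.*

**Lemma 5 (One-step exponential bound).** *Let $t>0$ satisfy $\|T\|\le t$ and $20p\ell^2v(t)\le t^2$. There is an event $\mathcal G$, determined by $(T,t,X)$, on which $T_+$ exists, such that $\mathbb P(\mathcal G^c)\le4n^{-2}$ and*

$$\mathbb E\big[e^{\|T_+h\|^2};\mathcal G\big]\le\exp\big(\|TMh\|^2+v(t)\|h\|^2\big)\qquad\text{for all }h\in\mathbb R^r\text{ with }t^2\|h\|^2\le20p .$$

### A.1 Proof of Lemma 4

Since $X^\top(U_*+U_\perp T)=b^\top$, the updated subspace is spanned by the columns of

$$U_*(I_r+\eta Yb^\top)+U_\perp(T+\eta Zb^\top).$$

The matrix $D=I_r+\eta Yb^\top$ has determinant $1+\eta\zeta$ and satisfies $b^\top D=(1+\eta\zeta)b^\top$. Also $T+\eta Zb^\top=TD+\eta ab^\top$. Multiplying on the right by $D^{-1}$ gives the formula. ∎

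### A.2 Proof of Lemma 5

Put

$$\alpha=(\rho^2+t^2)^{1/2},\qquad \beta=(1+\nu_\infty^2t^2)^{1/2},\qquad x=C_\psi^2\eta\sqrt p\,\alpha\beta\|h\|,$$

so that $v(t)\|h\|^2=400x^2$. Combining the hypothesis on $v(t)$ first with $t^2\|h\|^2\le20p$, and then with $t\le\alpha$, gives

$$x\le\frac1{20\ell},\qquad 2C_\psi^2\eta p\beta\le\frac1\ell. \tag{6}$$

**Step 1: Four sub-exponential variables.** The matrix $\mathbb Eaa^\top=\Lambda_\perp+T\Lambda_*T^\top$ has norm at most $\alpha^2$ and trace at most $p\rho^2+rt^2\le p\alpha^2$. Moreover, $\mathbb Ebb^\top=\Lambda_*+T^\top\Lambda_\perp T\preceq\beta^2I_r$ and $\mathbb E\|Y\|^2\le r\le p$. Let $W=\langle a,Th\rangle\langle b,h\rangle$. Since $a$, $b$ and $Y$ are linear in $X$, Lemma 6(iii) gives

$$\begin{aligned}
\|\zeta\|_{\psi_1}&\le C_\psi^2p\beta, &\qquad \|W\|_{\psi_1}&\le C_\psi^2t\alpha\beta\|h\|^2,\\
\big\|\|a\|^2\big\|_{\psi_1}&\le C_\psi^2p\alpha^2, &\qquad \big\|\langle b,h\rangle^2\big\|_{\psi_1}&\le C_\psi^2\beta^2\|h\|^2 .
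\end{aligned} \tag{7}$$

**Step 2: Cutoffs.** Let $m=C_\psi^2p\alpha^2\ell$ and $\mathcal G=\{|\eta\zeta|\le\frac12,\ \|a\|^2\le m\}$. By (6), (7) and Lemma 6(i), $\mathbb P(\mathcal G^c)\le4e^{-\ell}=4n^{-2}$.

Set $w=(1+\eta\zeta)^{-1}$ if $|\eta\zeta|\le\frac12$, and $w=0$ otherwise. In both cases,

$$0\le w\le2,\qquad |w-1|\le2\eta|\zeta| .$$

On $\mathcal G$, Lemma 4 gives $T_+h=Th+\eta w\langle b,h\rangle a$. Therefore, on $\mathcal G$,

$$\|T_+h\|^2\le\|Th\|^2+\xi,\qquad\text{where}\quad \xi:=2\eta wW+4\eta^2\big(\|a\|^2\wedge m\big)\langle b,h\rangle^2 .$$

The variable $\xi$ is defined on the whole probability space.

**Step 3: The exponential moment.** By (6) and (7),

$$\|\xi\|_{\psi_1}\le\frac{4t\|h\|}{\sqrt p}\,x+4\ell x^2\le\Big(4\sqrt{20}+\frac15\Big)x\le19x\le1 .$$

By (7), Lemma 6(i) and $t\le\alpha$,

$$\mathbb E\xi-2\eta\,\mathbb EW\le4\eta^2\,\mathbb E|\zeta W|+4\eta^2\,\mathbb E\big[\|a\|^2\langle b,h\rangle^2\big]\le8x^2+8x^2 .$$

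Since $16+19^2\le400$, Lemma 6(ii) yields

$$\mathbb E\big[e^{\|T_+h\|^2};\mathcal G\big]\le e^{\|Th\|^2}\,\mathbb Ee^\xi\le\exp\big(\|Th\|^2+2\eta\,\mathbb EW+v(t)\|h\|^2\big).$$

**Step 4: The drift.** We have $\mathbb Eab^\top=\Lambda_\perp T-T\Lambda_*$ and $\Lambda_\perp\preceq\lambda_{r+1}I$. Hence

$$\eta\,\mathbb EW=\eta\langle Th,\Lambda_\perp Th-T\Lambda_*h\rangle\le\langle Th,TMh-Th\rangle .$$

It follows that $\|Th\|^2+2\eta\,\mathbb EW\le2\langle Th,TMh\rangle-\|Th\|^2\le\|TMh\|^2$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 3

The definition of $\theta$ gives $5p\eta\le\theta\le\ell^{-2}\le1/4$. In particular, $\tilde\eta\le\eta\le1/20$ and $\tilde\eta\le\theta$. The diagonal entries of $M$ lie in $[1-\eta,1-\tilde\eta]$, so $\|M\|\le1-\tilde\eta$.

**Step 1: The envelope.** Define

$$q=(1-\tilde\eta)^2+\theta\tilde\eta,\qquad f=C_0^2\tau_\circ^2,\qquad t_k=(8R^2q^k+f)^{1/2}.$$

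Then $0<q\le1-2(1-\theta)\tilde\eta\le1-\tilde\eta$, so $t_k$ is at most the right side of (5). Also $f\le\theta\rho^2\le R^2$, so $t_k\le3R$. Consequently,

$$(\rho^2+t_k^2)(1+\nu_\infty^2t_k^2)=\rho^2+t_k^2\big(1+\nu_\infty^2(\rho^2+t_k^2)\big)\le\rho^2+10(1+\nu_\infty^2R^2)t_k^2 .$$

Multiplying by $3200C_\psi^4\eta^2p\le\frac1{10}C_0^2\tilde\eta^2\kappa_*^2p$ gives

$$8v(t_k)\le\tilde\eta(f+\theta t_k^2)\le2\tilde\eta t_k^2 .$$

This has two consequences. First, $20p\ell^2v(t_k)\le5p\tilde\eta\ell^2t_k^2\le t_k^2$, so Lemma 5 may be used with $t=t_k$. Second,

$$(1-\tilde\eta)^2t_k^2+8v(t_k)\le qt_k^2+\tilde\eta f\le t_{k+1}^2 . \tag{8}$$

**Step 2: Induction.** Let $\mathcal A_0$ be the whole probability space, and define

$$\mathcal B_k=\mathcal A_k\cap\{\|T_k\|\le t_k\},\qquad \mathcal A_{k+1}=\mathcal B_k\cap\mathcal G_{k+1}.$$

Here $\mathcal G_{k+1}$ is the event of Lemma 5 for $(T_k,t_k,X_{k+1})$. Thus $T_k$ exists on $\mathcal A_k$, and $\mathcal B_k$ depends only on $X_1,\dots,X_k$. We claim that, for deterministic $h\in\mathbb R^r$,

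$$\mathbb E\big[e^{\|T_kh\|^2};\mathcal A_k\big]\le e^{t_k^2\|h\|^2/8}\qquad\text{whenever }t_k^2\|h\|^2\le16p. \tag{9}$$

For $k=0$, this holds because $\|T_0\|^2\le R^2\le t_0^2/8$.

Assume (9) at time $k$, and let $t_{k+1}^2\|h\|^2\le16p$. By (8), $(1-\tilde\eta)t_k\le t_{k+1}$. Hence $t_k^2\|h\|^2\le20p$ and $t_k^2\|Mh\|^2\le16p$. Apply Lemma 5 conditionally on $X_1,\dots,X_k$, and then apply (9) to the vector $Mh$:

$$\mathbb E\big[e^{\|T_{k+1}h\|^2};\mathcal A_{k+1}\big]\le e^{v(t_k)\|h\|^2}\,\mathbb E\big[e^{\|T_kMh\|^2};\mathcal B_k\big]\le\exp\Big(\frac{8v(t_k)+(1-\tilde\eta)^2t_k^2}{8}\,\|h\|^2\Big).$$

By (8), this proves (9) at time $k+1$.

**Step 3: Union bound.** For a unit vector $u$, take $h=4\sqrt p\,u/t_k$ in (9). Markov's inequality gives

$$\mathbb P\big(\mathcal A_k\cap\{\|T_ku\|>t_k/2\}\big)\le e^{-4p}e^{2p}=e^{-2p}.$$

Summing over the net of Lemma 7 gives $\mathbb P(\mathcal A_k\setminus\mathcal B_k)\le5^re^{-2p}\le n^{-2}$. Lemma 5 gives $\mathbb P(\mathcal B_{k-1}\setminus\mathcal A_k)\le4n^{-2}$. Since $\mathbb P(\mathcal B_0)=1$, we obtain $\mathbb P(\mathcal B_n)\ge1-5/n$. On $\mathcal B_n$, we have $\|T_k\|\le t_k$ for every $k\le n$. ∎

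### B.2 Proofs of Theorems 1 and 2

**A common step.** In Theorem 1, take $C_1\ge C_2$ and recall that $\nu_\infty\le1$. The hypotheses of either theorem then imply $c_\eta\ge1/2$ and

$$n^{1-2\varepsilon}\ge C_2c_\eta\kappa_*^2r^2(1+\nu_\infty^2d)(\log n)^4/\delta_p^2. \tag{10}$$

Let $R=6\sqrt{rd}/\delta_p$. Then $\rho\le\sqrt d\le R$, and Lemma 8 gives $\|T_0\|\le R$ with probability at least $1-\delta_p/2$. Using $p\le3r\log n$ and $1+\nu_\infty^2R^2\le36r(1+\nu_\infty^2d)/\delta_p^2$, we find

$$\theta\ell^2\le\frac{432C_0^2\,c_\eta\kappa_*^2r^2(1+\nu_\infty^2d)(\log n)^4}{n\delta_p^2}\le n^{-2\varepsilon}. \tag{11}$$

Condition (10) also gives $5/n\le\delta_p/2$. Apply Proposition 3 conditionally on $U_0$, and use (3). With probability at least $1-\delta_p$,

$$\|\sin\Theta(U_k,U_*)\|\le3R\,e^{-(1-\theta)k\tilde\eta}+C_0\tau_\circ\qquad\text{for all }0\le k\le n. \tag{12}$$

**Proof of Theorem 1.** Let $c=1-\varepsilon+3C_\nu/2$, so that $c\le c_\eta^*$. For $k\ge\lfloor c_\eta^*n/c_\eta\rfloor$, we have $k\tilde\eta\ge c\log n-1$. By (11), $\theta\log n\le1$. Hence

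$$e^{-(1-\theta)k\tilde\eta}\le e^{c+1}n^{-c}.$$

Condition (4) implies $R^2\le72n^{1-2\varepsilon}/(C_1\nu_\infty)$. Also $\tau_\circ^2\ge\tilde\eta p\nu_\infty^2\ge\nu_\infty^2/n$. Therefore

$$\frac{R^2}{\tau_\circ^2}\le\frac{72\,n^{2-2\varepsilon}}{C_1\nu_\infty^3}\le\frac{72\,n^{2c}}{C_1c_\nu^3}.$$

The first term on the right of (12) is thus at most $3e^{c+1}\sqrt{72/(C_1c_\nu^3)}\,\tau_\circ$. Since $c\le1+3C_\nu/2$, this is at most $C_0\tau_\circ$ once $C_1$ is large enough in terms of $c_\nu$ and $C_\nu$. Together with (2), this proves the theorem. ∎

**Proof of Theorem 2.** Here $\nu_\infty=\tau_\circ=0$. By (11), $\theta\le1/(n^\varepsilon\log n)$. By (10) and $C_2\ge18^2$,

$$3R=\frac{18\sqrt{rd}}{\delta_p}\le\frac{\sqrt d\,n^{1/2-\varepsilon}}{\sqrt{c_\eta r}\,\kappa_*(\log n)^2}.$$

Substituting these bounds into (12) proves the theorem. ∎

## Appendix C. Technical lemmas

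**Lemma 6 (Sub-exponential variables).** *Let $V,V'$ be real random variables with finite $\psi_1$ norms.*

1. *For $y>0$, $\mathbb P(|V|>y\|V\|_{\psi_1})\le2e^{-y}$. Also $\mathbb E|VV'|\le2\|V\|_{\psi_1}\|V'\|_{\psi_1}$.*
2. *If $\|V\|_{\psi_1}\le1$, then $\mathbb Ee^V\le\exp(\mathbb EV+\|V\|_{\psi_1}^2)$.*
3. *Under Assumption 1, for deterministic $A,B\in\mathbb R^{j\times d}$,*
$$\|\langle AX,BX\rangle\|_{\psi_1}\le C_\psi^2\big(\mathbb E\|AX\|^2\;\mathbb E\|BX\|^2\big)^{1/2}.$$

We refer to these parts as (i)–(iii).

*Proof.* Let $s=\|V\|_{\psi_1}$, which we may assume is positive. Then $\mathbb Ee^{|V|/s}\le2$, and Markov's inequality gives the tail bound. Expanding the exponential gives $\sum_{i\ge1}\mathbb E|V|^i/(i!\,s^i)\le1$. In particular $\mathbb EV^2\le2s^2$, and Cauchy–Schwarz completes (i). If $s\le1$, the same series bound gives $\mathbb Ee^V\le1+\mathbb EV+s^2$, which implies (ii).

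For (iii), the inequality $e^{|yz|}\le\frac12(e^{y^2}+e^{z^2})$ shows that the $\psi_1$ norm of a product is at most the product of the $\psi_2$ norms. Assumption 1 gives $\|\langle u,X\rangle\|_{\psi_2}\le C_\psi(\mathbb E\langle u,X\rangle^2)^{1/2}$ for every $u\in\mathbb R^d$. Apply these two facts to each term of $\sum_i(AX)_i(BX)_i$, and sum using Cauchy–Schwarz. ∎

**Lemma 7 (Net).** *There is a set $\mathcal N$ of at most $5^r$ unit vectors in $\mathbb R^r$ such that $\|T\|\le2\max_{u\in\mathcal N}\|Tu\|$ for every matrix $T$ with $r$ columns.*

*Proof.* Take a maximal $\frac12$-separated subset of the unit sphere. The open balls of radius $\frac14$ around its points are disjoint and lie in a ball of radius $\frac54$, so $|\mathcal N|\le5^r$. By maximality, $\|T\|\le\max_{u\in\mathcal N}\|Tu\|+\frac12\|T\|$. ∎

**Lemma 8 (Initialization).** *If $U_0$ is Haar distributed, then $T_0$ exists almost surely, and $\mathbb P(\|T_0\|>s)\le3\sqrt{rd}/s$ for all $s>0$.*

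*Proof.* A standard Gaussian $d\times r$ matrix has a uniformly distributed column space. We may therefore take $T_0=G_2G_1^{-1}$, where $G_1\in\mathbb R^{r\times r}$ and $G_2\in\mathbb R^{(d-r)\times r}$ are independent standard Gaussian matrices. Let $g\in\mathbb R^r$ be an independent standard Gaussian vector, and let $N$ denote a standard normal variable.

If $u$ is a top right singular vector of $T_0$, then $\|T_0g\|\ge\|T_0\|\,|\langle u,g\rangle|$. Since $\mathbb P(|N|\ge\frac12)\ge\frac35$,

$$\tfrac35\,\mathbb P(\|T_0\|>s)\le\mathbb P(\|T_0g\|>s/2).$$

The number $1/\|G_1^{-1}e_1\|$ is the distance from the first row of $G_1$ to the span of the other rows, so it has the law of $|N|$. By rotation invariance of $G_2$ and $G_1$, the variable $\|T_0g\|$ has the law of $\chi_{d-r}\chi_r/|N|$ with independent factors. Here $\chi_j$ is the norm of a standard Gaussian vector in $\mathbb R^j$. Finally, $\mathbb P(|N|<y)\le\frac45y$ and $\mathbb E\chi_j\le\sqrt j$, so

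$$\mathbb P(\|T_0g\|>s/2)\le\tfrac85\sqrt{rd}/s .$$

The two displays give the claim. ∎
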